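# Learning Changes in Graphon Attachment Networks from Two Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Change-point theory for the graphon attachment network model (GAN-M) requires the arrival time of essentially every node. This paper shows that one bit per node can replace these times: it is enough to know which $m$ nodes were present at an earlier snapshot and which $n$ came later. Suppose that the changes have fixed size in cut norm and are a fixed fraction of $n$ apart. Then their number, their locations and all the intermediate graphons can be learned, with no smoothness or rank assumption. In dense networks the localization error is of order $n/\sqrt{m\wedge n}$, which is minimax optimal. In particular, one snapshot does not suffice.

We know no efficient implementation of this estimator. A polynomial-time version has the same rate for the first change and slower polynomial rates for later ones. In dense networks with fixed, piecewise uniformly continuous graphons whose changes affect all node types uniformly, a final voting step gives the change-points exactly. For arbitrary evolutions, we give a test for variation occurring before the last fixed fraction of arrivals. When $m\asymp n$, even complete time stamps cannot improve its detection rate.

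## 1. Introduction

Many networks grow one node at a time, each newcomer linking to some of the nodes already present. The GAN-M of Fan, Li, Leng and Wu (2025) describes such growth nonparametrically. Every node has a latent type, and a link is drawn from the graphon in force when its younger endpoint arrives. Fan et al. ask whether changes of this graphon can be read from the network, and they locate changes by following subgraph counts through time. This needs the arrival order. Their Remark 2.4 allows unordered batches of nodes, but only batches of bounded size. It therefore excludes networks known from occasional crawls or censuses, where a constant fraction of the nodes may arrive between observations.

Other change-point results do not fill this gap. Methods for sequences of networks (Wang et al., 2021; Enikeeva & Klopp, 2021) can at best place a change between two consecutive observations. In preferential attachment models, a change can be found from the final graph alone (Bhamidi et al., 2018; Bet et al., 2023; Du et al., 2025), but those results use a parametric attachment rule. In the GAN-M the rule is an unknown function, and the final graph does not determine the change-points.

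We show that *a second snapshot removes this ambiguity*. Changes that occur between the two snapshots can be counted and located, although no arrival time in that period is observed. Our results are as follows.

1. For linearly spaced changes of fixed size, we recover all change-points and graphons, uniformly over measurable graphons (Theorem 3.1). The localization rate is optimal in dense networks (Theorem 3.5).
2. A semidefinite version runs in polynomial time, under a logarithmic lower bound on the degree scale and with a slower rate after the first change (Theorem 3.2).
3. For fixed graphons, we characterize when almost all nodes can be assigned to their periods of arrival. We also give a sufficient condition for exact recovery (Theorem 3.3).
4. Without assuming piecewise constancy, we detect variation that occurs before the last fixed fraction of arrivals. The rate is optimal when $m\asymp n$ (Theorems 3.4 and 3.5).

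The key observation is that an arriving node responds to the types of earlier nodes but not to their ages. The nodes that precede the first change therefore look like the nodes of the first snapshot, and symmetry of the graphons implies that no larger group does. We remove this group and repeat. The difficulty is that the group itself may be unidentifiable, so we may remove many wrong nodes. We prove that the nodes left behind can nevertheless stand in for the right ones in every later round.

Section 2 describes the model, Section 3 gives the method and its guarantees, and Section 4 concludes. The proofs are in the appendix.

**Notations.** We write $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. A kernel $D$ on $[0,1]^2$ acts by $Df(x)=\int D(x,y)f(y)\,dy$. We set $\|D\|_\square=\sup_{|f|\le1}\|Df\|_1$, which is within a factor four of the usual cut norm. A graphon is a symmetric Borel kernel with values in $[0,1]$. The letters $c,c_0,c_1$ denote positive numerical constants. Given a spacing parameter $\delta\in(0,1/2]$, the letter $C$ denotes a quantity in $[1,\delta^{-c}]$ that may change from line to line.

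## 2. Problem Setup

**Definition 2.1 (GAN-M observed twice).** Let $O$ be a set of $m\ge1$ *old* nodes. Let $N=\{1,\dots,n\}$ be the *new* nodes in order of arrival, and put $T=m+n$. All nodes have independent types $U_i\sim U(0,1)$. Given the types, node $j\in N$ links independently to each earlier node $i$ with probability
$$\mathbb P(A_{ij}=1\mid U)=\rho\, g_j(U_i,U_j).$$
Here $g_1,\dots,g_n$ are unknown graphons and $\rho\in(0,1]$ is a known sparsity scale. We observe the final graph and the set $O$, after the labels of $N$ have been permuted uniformly at random. Edges inside $O$ are discarded.

This is the model of Fan et al. with only the initial and final graphs available. Our procedures never use the arrival order, although the analysis does. The noise level is
$$\epsilon=\{\rho\,(m\wedge n)\}^{-1/2}.$$

In the *change-point model* there are integers $0=\eta_0<\dots<\eta_{K+1}=n$ such that $g_j=h_k$ for all $j$ in the *epoch* $I_k=(\eta_{k-1},\eta_k]$. Put $I_0=O$, and let $k(i)$ be the epoch of node $i$. We write
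$$\theta_k=\eta_k/n,\qquad a_k=\theta_k-\theta_{k-1},\qquad D_k=h_k-h_{k+1},\qquad \kappa_k=\|D_k\|_\square .$$
We assume $a_k\ge\delta$ for every $k$. The number $K\ge0$ is unknown.

*Remark 2.2 (Size of a change).* The definition of $\kappa_k$ involves no infimum over relabelings, so $\kappa_k$ is at least the cut distance used by Fan et al. By the counting lemma (Lovász, 2012), it is also at least $|\hom(F,h_k)-\hom(F,h_{k+1})|/|E(F)|$ for every simple graph $F$ with an edge. No subgraph has to be chosen.

### 2.1. Weighted Degrees

For $v\in\mathbb R^N$, define the weighted degrees
$$(\mathsf Av)_i=\frac1{\rho n}\sum_{j\in N}A_{ij}v_j,\qquad i\in O\cup N.$$
Two properties of these degrees drive the method. Lemma A.4 makes them precise.

First, let $v$ be supported on epochs $k$ and later. A node $j$ in its support links to a node of type $x$ in $I_0\cup\dots\cup I_k$ with probability $\rho h_{k(j)}(x,U_j)$, whichever of these sets contains that node. Hence $\mathsf Av$ has nearly the same distribution on each of $I_0,\dots,I_k$.

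Second, for $k\le K$ and $|f|\le1$, consider the contrast
$$v^{k,f}_j=\delta f(U_j)\left(\frac{1\{j\in I_k\}}{a_k}-\frac{1\{j\in I_{k+1}\}}{a_{k+1}}\right)\in[-1,1].$$
A node arriving after $\eta_k$ meets both epochs through the same graphon, so their contributions cancel. Precisely, Lemma A.2 gives
$$\mathbb E\Big[\big((\mathsf Av^{k,f})_i-\delta D_kf(U_i)1\{k(i)\le k\}\big)^2\Big]\le2\epsilon^2. \tag{1}$$

Together, the two properties identify $\theta_k$. It is the largest fraction of new nodes that can imitate the old nodes when viewed from epochs $k$ and later.

### 2.2. Why Not Count or Cluster?

Two snapshots reveal only the endpoints of the curve of subgraph counts, so there is no sequence to scan. Clustering the nodes into epochs can also fail.

*Example 2.3.* Let $\rho=1$, $K=1$, $h_1(x,y)=1\{x\vee y\le q\}$ and $h_2=0$. The graph is a clique on $Y\sim\mathrm{Bin}(\eta_1,q)$ new nodes, completely joined to $X\sim\mathrm{Bin}(m,q)$ old nodes. All other nodes are isolated and cannot be dated. The new nodes alone essentially reveal only the product $q\eta_1$. Yet $mY/X$ estimates $\eta_1$.

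The general procedure must obtain such a ratio without knowing the graphons or dating the nodes.

## 3. Learning Changes via Peeling

### 3.1. The Peeling Statistic

Fix $p\in\{1,2\}$. A *weight* $w\in[0,1]^N$ represents a fractional set of new nodes. Define
$$\|y\|_w^p=\frac1n\sum_{i\in N}w_i|y_i|^p,\qquad \|y\|_O^p=\frac1m\sum_{i\in O}|y_i|^p,\qquad \langle v,y\rangle=\frac1n\sum_{i\in N}v_iy_i .$$
The test vectors carried by $w$ are
$$\mathcal B(w)=\{v:|v|\le w\}\quad(p=1),\qquad \mathcal B(w)=\{(w_jf_j)_j:\|f\|_w\le1\}\quad(p=2).$$
In both cases, $\max_{v\in\mathcal B(w)}\langle v,y\rangle=\|y\|_w$. When $w\equiv1$, we write $\|\cdot\|_N$ and $\mathcal B$. Every $\mathcal B(w)$ is contained in $\mathcal B$.

Suppose that $w$ describes the nodes not yet removed. Let $w'$ be a proposed new remainder, with $\frac1n\sum_iw_i'=1-s$. Its misfit is
$$R_w(s,w')=\sup_{v\in\mathcal B(w)}\Big|\|\mathsf Av\|_{1-w'}^p-s\|\mathsf Av\|_O^p\Big|\ \vee\ \sup_{v\in\mathcal B}\Big(\|\mathsf Av\|_{w'}^p-\|\mathsf Av\|_w^p\Big). \tag{2}$$
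The first term asks that the removed nodes imitate the old nodes when viewed from $w$. The second is a relaxed form of $w'\le w$. The relaxation lets a wrongly removed node return in a later round.

### 3.2. Algorithms

Let $M=\delta^{-c_0}$, where $c_0$ is a sufficiently large numerical constant. Let $\lambda\ge1$ be a confidence parameter. For $p=1$, put $\Lambda=1$. For $p=2$, put $\Lambda=\kappa^{-2}$, where $\kappa\in(0,1]$ is a known lower bound on the $\kappa_k$. The thresholds are
$$\tau_1=M\lambda\epsilon,\qquad \tau_{k+1}=M(\Lambda\tau_k)^{1/p}.$$

**Algorithm 1 (Peeling).** Start with $w_0\equiv1$. In round $k=1,2,\dots$:

1. Find the largest $s\in\{0,1/n,\dots,1\}$ for which some weight $w'$ of mean $1-s$ has $R_{w_{k-1}}(s,w')\le\tau_k$.
2. Set $\hat\theta_k=s$, $\hat\eta_k=ns$ and $w_k=w'$, for any such $w'$.
3. If $s=1$, stop and return $\hat K=k-1$.

If no $s$ qualifies, or if $k>1/\delta$, stop with an arbitrary output.

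For $p=2$, the misfit is a maximum of largest eigenvalues of matrices that are affine in $w'$. Minimizing it for a given $s$ is thus a semidefinite program. The proof shows that accuracy $\tau_k/2$ suffices, so the algorithm runs in polynomial time.

**Algorithm 2 (Graphons, $p=1$).** The target is $H_k=(h_k(U_i,U_j))_{i,j\in O}$, the $k$th graphon evaluated on the old nodes. For $f\in\mathbb R^O$ and an $O\times O$ matrix $H$, put
$$(\mathsf Bf)_j=\frac1{\rho m}\sum_{i\in O}A_{ij}f_i\quad(j\in N),\qquad (Hf)_i=\frac1m\sum_{j\in O}H_{ij}f_j,$$
and let $\|H\|_\square=\max_{|f|\le1}\|Hf\|_O$. With $w=w_{k-1}$, let $\hat H_k$ minimize
$$L_k(H)=\sup_{|f|\le1,\ v\in\mathcal B(w)}\Big\{\|\mathsf Av-Hf\|_O-\frac2\delta\|\mathsf Av-\mathsf Bf\|_w\Big\}$$
over symmetric matrices with entries in $[0,1]$.

**Algorithm 3 (Dating the nodes).** Set $\hat k(i)=\min\{k\ge1:w_k(i)\le1/2\}$. To refine these labels, compute
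$$d(i,j)=\max_{l\in N\setminus\{i,j\}}\Big|\frac1n\sum_{r\in N}(A_{ir}-A_{jr})A_{lr}\Big|.$$
For a radius $\zeta>0$, let $\tilde k(i)$ be the most frequent value of $\hat k(j)$ among the $j\in N$ with $d(i,j)\le\zeta$.

### 3.3. Theoretical Results

The first three theorems concern the change-point model.

**Theorem 3.1 (Reconstruction).** *Assume that $M\lambda\epsilon\le1$ and that $\kappa_k\ge M^{k+1}\lambda\epsilon$ for $1\le k\le K$. Run Algorithms 1 and 2 with $p=1$. With probability at least $1-1/\lambda$, we have $\hat K=K$ and*
$$0\le\hat\eta_k-\eta_k\le\frac{\delta n}2\cdot\frac{M^{k+1}\lambda\epsilon}{\kappa_k}\quad(k\le K),\qquad \|\hat H_k-H_k\|_\square\le M^k\lambda\epsilon\quad(k\le K+1).$$

**Theorem 3.2 (Polynomial time).** *Let $\beta_k=M^3\kappa^{-4}(\lambda\epsilon)^{2^{1-k}}$. Assume that $\rho n\ge\log T$, that $\kappa_k\ge\kappa$ for all $k$, and that $\beta_K\le1$. Run Algorithm 1 with $p=2$. With probability at least $1-1/\lambda$, we have $\hat K=K$ and $0\le\hat\eta_k-\eta_k\le\delta n\beta_k/2$ for all $k\le K$.*

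**Theorem 3.3 (Dating the nodes).** *Fix $\delta$, $\kappa$ and graphons $h_1,\dots,h_{K+1}$ with all $\kappa_k\ge\kappa$. Let $\epsilon\to0$ with $\rho n\ge\log T$, and take $p=2$ and $\lambda=\epsilon^{-1/2}$. Let $Z_k=\{x:D_k(x,\cdot)=0\text{ a.e.}\}$.*

*(a) If every $Z_k$ has measure zero, then $\hat k(i)=k(i)$ for all but $o_p(n)$ new nodes.*

*(b) If some $Z_k$ has positive measure, then no estimator has this property.*

*(c) Suppose that $\rho=1$ and $\gamma:=\min_k\inf_x\|D_k(x,\cdot)\|_2>0$. Suppose also that $[0,1]$ has a finite partition into intervals such that each $h_k$ is uniformly continuous on every product of two of them. Fix $\zeta\in(0,\delta\gamma^2/4)$. Then, with probability tending to one, $\tilde k(i)=k(i)$ for all $i\in N$. In particular, all change-points are recovered exactly.*

For an arbitrary sequence of graphons, we measure the variation before the last $\delta n$ arrivals by
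$$\mathcal V_\delta=\inf_{h}\ \sup_{|f|\le1}\ \frac1n\sum_{j\le(1-\delta)n}\|(g_j-h)f\|_1 ,$$
where the infimum is over graphons. If $J,J'$ are disjoint sets of such arrival times with $|J|=|J'|$, the triangle inequality gives
$$\mathcal V_\delta\ge\frac1n\Big\|\sum_{j\in J}g_j-\sum_{j\in J'}g_j\Big\|_\square. \tag{3}$$

**Theorem 3.4 (Arbitrary evolution).** *Let $p=1$ and $\lambda\epsilon\le1$, and put $\hat S=\sup_{v\in\mathcal B}(\|\mathsf Av\|_O-\|\mathsf Av\|_N)$. There is a numerical constant $c_1$ such that the test $\hat S>c_1\lambda\epsilon$ rejects with probability at most $1/\lambda$ if $g_1=\dots=g_n$, and with probability at least $1-1/\lambda$ if $\mathcal V_\delta\ge M\lambda\epsilon$.*

**Theorem 3.5 (Lower bounds).** *Let $n$ exceed a numerical constant.*

*(a) Let $\rho=1$ and $m\ge1$. For every estimator $\hat\eta$ based on the two snapshots, there is a model with $K=1$, $\delta=1/3$ and $\kappa_1\ge1/5$ in which*
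$$\mathbb P\big(|\hat\eta-\eta_1|\ge cn/\sqrt{m\wedge n}\big)\ge1/3.$$

*(b) Let $\rho T\ge1$. There are a model without changes and a model with one change, at $\lfloor n/2\rfloor$, such that every test between them has total error at least $4/5$, even if all arrival times are observed. The second model has $\kappa_1=\frac14(\rho T)^{-1/2}$ and $\mathcal V_{1/4}\ge\kappa_1/8$.*

We record several consequences.

1. **Minimax localization.** For dense networks with fixed spacing and jump sizes, Theorems 3.1 and 3.5(a) give the rate $n/\sqrt{m\wedge n}$. Any $m\to\infty$ makes the fractions $\theta_k$ estimable, while bounded $m$ does not. For $m\asymp n$ the error is $O_p(\sqrt T)$. In that regime, the bound stated by Fan et al. with full time stamps is at best of order $T^{3/5}\log^{1/5}T$.
2. **Detection.** For $m\asymp n$ and fixed $\delta\le1/4$, the signal conditions of Theorems 3.1 and 3.4 are optimal in order. By Theorem 3.5(b), observing the arrival times would not weaken them.
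3. **Sparsity.** With fixed spacing and jump sizes, Theorem 3.1 gives consistency as soon as $\rho(m\wedge n)\to\infty$, however slowly.
4. **Subgraph densities.** In the same setting, the counting lemma gives $\hom(F,\hat H_k)=\hom(F,h_k)+O_p(\epsilon)$ for every fixed $F$ and every epoch.
5. **Exact recovery.** The graphons in Scenarios 2–4 of Fan et al. satisfy the conditions of Theorem 3.3(c).

## 4. Summary

For well-separated changes, two snapshots of a graphon attachment network determine when its attachment rule changed and what each rule was. This holds for arbitrary graphons, and even when individual nodes cannot be dated. The argument relies on two features of the GAN-M: the type distribution is constant in time, and the graphons are symmetric.

Three questions remain open. We do not know whether the optimal rate for later changes is attainable in polynomial time. We do not claim that the localization bound is sharp in $K$, $\kappa_k$ or $\rho$. Finally, for continuously evolving graphons we prove detection only, and we do not know whether two snapshots determine the whole trajectory.

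## A. Appendix

### A.1. Broader Literature

Recovering the past of a network from its present state is called network archaeology (Navlakha & Kingsford, 2011). Much of its theory concerns trees grown by a specified rule (Crane & Xu, 2021; Bäumler et al., 2026).

Several of our ingredients have precedents. Subtracting the largest possible multiple of a reference distribution is the principle of mixture proportion estimation (Blanchard et al., 2010). There an irreducibility condition is assumed, whereas here the contrasts in (1) supply it. The functions $v\mapsto\|\mathsf Av\|_w$ are support functions of zonotopes or ellipsoids, and Lemma A.1 is the usual duality for such bodies (see Bourgain et al., 1989).

Algorithm 2 fills in an unobserved block, as is done for low-rank egocentric samples by Wu et al. (2018) and Chan & Li (2023). The distance in Algorithm 3 comes from Lovász (2012) and Zhang et al. (2017). Lemma A.3 uses symmetrization for sample-dependent classes, as in Cannon et al. (2002). Theorem 3.5(b) is a standard second-moment calculation for block models (see Mossel et al., 2015).

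### A.2. Proofs

**Proof of Theorems 3.1 and 3.2.** For $p=1$ we have $\tau_k=M^k\lambda\epsilon$. For $p=2$, induction gives $\tau_k\le(M/\kappa)^2(\lambda\epsilon)^{2^{1-k}}$, so $M\tau_k/\kappa^2\le\beta_k$. In both cases the assumptions imply
$$\tau_1\le1,\qquad M\tau_k\le\kappa_k^p\le1\quad(1\le k\le K). \tag{4}$$
We work on the event of Lemma A.4 and use its notation $Q_l$, $\mathcal B_k$ and $e_0=C\lambda\epsilon$. The rest of the argument is deterministic.

For $t\in[0,1]$, let $\omega_t$ be the weight whose value on $I_l$ is the length of $[\theta_{l-1},\theta_l]\cap[t,1]$ divided by $a_l$. Write $Q_{[x]}=Q_l$ for $x\in(\theta_{l-1},\theta_l]$. Then
$$\|\mathsf Av\|_{1-\omega_t}^p=\int_0^tQ_{[x]}(v)\,dx,\qquad \|\mathsf Av\|_{\omega_t}^p=\int_t^1Q_{[x]}(v)\,dx .$$
We prove by induction that, for $1\le k\le K$,
$$0\le\hat\theta_k-\theta_k\le\frac\delta2\cdot\frac{M\tau_k}{\kappa_k^p}\le\frac\delta2, \tag{5}$$
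$$\sup_{v\in\mathcal B}\Big|\|\mathsf Av\|_{w_k}-\|\mathsf Av\|_{\omega_{\hat\theta_k}}\Big|\le r_k:=C_*(\Lambda\tau_k)^{1/p}. \tag{6}$$
For $k=0$, put $\hat\theta_0=0$ and $r_0=e_0$. Then (6) holds because $w_0=\omega_0$.

The constant $C_*\in[1,\delta^{-c}]$ is determined in Step 4 and does not depend on $k$ or $M$. We choose $M$ afterwards. Since $\tau_k/r_{k-1}\ge M/C$, a large $c_0$ makes $\tau_k$ exceed each multiple of $r_{k-1}$ required below. In particular, $e_0\le r_{k-1}\le\tau_k$, and $e_0\le r_{k-1}^p$ when $k\ge2$.

Consider round $k\le K+1$, and abbreviate
$$w=w_{k-1},\qquad \omega=\omega_{\hat\theta_{k-1}},\qquad r=r_{k-1},\qquad\tau=\tau_k .$$
By (5), $\omega$ vanishes before epoch $k$, is at least $1/2$ on $I_k$, and equals one afterwards. Hence
$$\mathcal B(\omega)\subset\mathcal B_k,\qquad \|y\|_\omega^p\ge\frac\delta2\cdot\frac1{|I_k|}\sum_{i\in I_k}|y_i|^p. \tag{7}$$

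**Step 1: the computed remainder can replace the true one.** We establish two facts.

*(i) Every $v$ in one of $\mathcal B(w)$ and $\mathcal B(\omega)$ has a partner $v'$ in the other with*
$$\|\mathsf A(v-v')\|_N+\|\mathsf A(v-v')\|_O\le Cr.$$

*(ii) For every $u\in\mathcal B$ there is $v\in C\mathcal B(\omega)$ with $\|\mathsf A(u-v)\|_\omega\le Cr$.*

Both are trivial for $k=1$, so let $k\ge2$. Lemma A.1 and (6) give $v'$ with $\|\mathsf A(v-v')\|_N\le r$. Applying (E2) to $z=(v-v')/2\in\mathcal B_1$ gives
$$Q_0(z)\le Q_1(z)+e_0\le r^p/\delta+r^p.$$
This proves (i).

Next, for $z\in\mathcal B(\omega)$, (E2) and (7) give
$$\|\mathsf Az\|_N^p\le\|\mathsf Az\|_\omega^p+Q_k(z)+2e_0\le(1+2/\delta)\|\mathsf Az\|_\omega^p+2r^p .$$
Thus $\|\mathsf Az\|_N\le C\|\mathsf Az\|_\omega+2r$ on $\mathcal B(\omega)$, and Lemma A.1 yields (ii).

By (E1), replacing a vector by its partner changes $\|\mathsf Av\|_O^p$ by at most $Cr$. The same holds for $\|\mathsf Av\|_{w'}^p$, for every weight $w'$.

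**Step 2: the true change-point is feasible.** Take $s=\theta_k$ and $w'=\omega_{\theta_k}$. By (E2), the expression in the first supremum of (2) is at most $e_0$ on $\mathcal B(\omega)$. By (i), it is at most $Cr$ on $\mathcal B(w)$. Since $w'\le\omega$, (6) and (E1) bound the second supremum by $Cr$. Hence
$$R_w(\theta_k,\omega_{\theta_k})\le Cr\le\tau/2 .$$
It follows that $\hat\theta_k\ge\theta_k$, even if the misfit is minimized only to accuracy $\tau/2$. For $k=K+1$ this gives $\hat\theta_{K+1}=1$. In Steps 3 and 4, let $k\le K$, so that $e_0\le r\le\tau\le1$.

**Step 3: the algorithm cannot overshoot by much.** Let $(s,w')=(\hat\theta_k,w_k)$. Feasibility and (i) give
$$\Big|\|\mathsf Av\|_{1-w'}^p-sQ_0(v)\Big|\le C\tau\qquad\text{for all }v\in\mathcal B(\omega). \tag{8}$$
Take $v=v^k/2$, with $v^k$ from (E3). Since $|v|\le\omega$, we have $v\in\mathcal B(\omega)$. By (E2) and (E3),
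$$\|\mathsf Av\|_{1-w'}^p\le\|\mathsf Av\|_N^p\le\theta_kQ_0(v)+e_0 .$$
Therefore $(s-\theta_k)Q_0(v)\le C\tau$. The lower bound in (E3) now gives
$$(s-\theta_k)\kappa_k^p\le C\tau. \tag{9}$$
Together with (4), this proves (5). In particular $s<1$, so the algorithm does not stop early.

**Step 4: the new remainder is accurate.** For $v\in\mathcal B(\omega)$,
$$\Big|\|\mathsf Av\|_{1-\omega_s}^p-sQ_0(v)\Big|\le e_0+(s-\theta_k)\,|Q_{k+1}(v)-Q_0(v)|\le C\Lambda\tau .$$
The last inequality combines (9) with (E4) when $p=1$, and with (E1) when $p=2$. Compare this with (8), and use $\|y\|_{1-w'}^p=\|y\|_N^p-\|y\|_{w'}^p$. Taking $p$th roots and using homogeneity, we obtain
$$\big|\|\mathsf Av\|_{w'}-\|\mathsf Av\|_{\omega_s}\big|\le C(\Lambda\tau)^{1/p}\qquad\text{for all }v\in C\mathcal B(\omega). \tag{10}$$

It remains to extend this bound to $\mathcal B$. By (ii), every $u\in\mathcal B$ can be written as $u=v+z$, with $v\in C\mathcal B(\omega)$, $z\in C\mathcal B$ and $\|\mathsf Az\|_\omega\le Cr$. Since $\omega_s\le\omega$, we have $\|\mathsf Az\|_{\omega_s}\le Cr$. The induction hypothesis (6) gives $\|\mathsf Az\|_w\le Cr$. The second term of (2) then gives
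$$\|\mathsf Az\|_{w'}^p\le\|\mathsf Az\|_w^p+C\tau\le C\tau .$$
By the triangle inequality, (10) holds for $u$ with a larger constant, which we call $C_*$. This proves (6), completes the induction, and shows that $\hat K=K$.

**Step 5: the graphons.** Let $p=1$ and $k\le K+1$. If $f\in\mathbb R^O$ satisfies $|f|\le\delta/2$ and $z\in\mathcal B(\omega)$, then (E2) and (7) give
$$\langle z,\mathsf Bf\rangle=\frac1m\sum_{i\in O}f_i(\mathsf Az)_i\le\frac\delta2Q_0(z)\le\|\mathsf Az\|_\omega+e_0 .$$
By Lemma A.1,
$$\text{for each }|f|\le\delta/2\text{ there is }v\in\mathcal B(\omega)\text{ with }\|\mathsf Av-\mathsf Bf\|_\omega\le e_0. \tag{11}$$
The case $k=1$ shows that each $\mathsf Bf$ with $|f|\le1$ is within $Ce_0$, in $\|\cdot\|_N$, of some $\mathsf Au$ with $u\in C\mathcal B$. Hence (6) extends to
$$\big|\|\mathsf Av-\mathsf Bf\|_w-\|\mathsf Av-\mathsf Bf\|_\omega\big|\le Cr\qquad(v\in\mathcal B,\ |f|\le1). \tag{12}$$

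By (E5) and (7), every $v\in\mathcal B(\omega)$ and $|f|\le1$ satisfy
$$\|\mathsf Av-H_kf\|_O\le\frac2\delta\|\mathsf Av-\mathsf Bf\|_\omega+e_0 .$$
Passing to partners and using (12) gives $L_k(H_k)\le Cr$. Therefore $L_k(\hat H_k)\le Cr$ as well.

Now let $|f|\le\delta/2$, and let $v\in\mathcal B(w)$ be a partner of the vector in (11). Then $\|\mathsf Av-\mathsf Bf\|_w\le Cr$. By the definition of $L_k$, both $H_kf$ and $\hat H_kf$ are within $Cr$ of $\mathsf Av$ in $\|\cdot\|_O$. Rescaling $f$ gives $\|\hat H_k-H_k\|_\square\le Cr\le\tau_k$. ∎

**Proof of Theorem 3.3.** (a) With probability tending to one, $\hat K=K$ and (5) and (6) hold. Moreover, $\tau_k$ and $r_k$ tend to zero.

Fix $k\le K$. There is a function $|f|\le1$ with $D_kf\ne0$ almost everywhere. To see this, enumerate the indicators $f_1,f_2,\dots$ of dyadic intervals and put $f=\sum_r2^{-r}\xi_rf_r$, with independent $\xi_r\sim U(-1,1)$. For each $x\notin Z_k$, the variable $D_kf(x)$ has no atoms. By Fubini's theorem, almost every realization of $f$ has the required property. Fix one.

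Put $y_i=\delta D_kf(U_i)1\{k(i)\le k\}$. By (1), $\|\mathsf Av^{k,f}-y\|_N=o_p(1)$. Since $\|y\|_{\omega_{\hat\theta_k}}=0$, (6) gives $\|y\|_{w_k}=o_p(1)$. For each $b>0$,
$$\frac1n\sum_{i\le\eta_k}w_k(i)\le\frac{\|y\|_{w_k}^2}{\delta^2b^2}+\frac1n\#\{i\in N:|D_kf(U_i)|<b\}.$$
Letting $n\to\infty$ and then $b\to0$ shows that the left side is $o_p(1)$. The mean of $w_k$ is $1-\theta_k-o_p(1)$, so
$$\frac1n\sum_{i\in N}\big|w_k(i)-1\{i>\eta_k\}\big|=o_p(1).$$
A node is dated correctly whenever its summand is below $1/2$ for every $k$. This proves (a).

(b) Let $S$ be the set of nodes of $I_k\cup I_{k+1}$ whose types lie in $Z_k$. Reveal all types, the set $S$, the number $|S\cap I_k|$, and the epochs of all nodes outside $S$. Almost surely, $h_k(U_i,U_j)=h_{k+1}(U_i,U_j)$ for all $i\in S$ and $j\ne i$. Thus no edge probability depends on how $S$ is divided between the two epochs, and the division is conditionally uniform. Any estimator makes on average at least
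$$\mathbb E\big(|S\cap I_k|\wedge|S\cap I_{k+1}|\big)\ge(\delta|Z_k|-o(1))n$$
errors. The number of errors is at most $n$, so it cannot be $o_p(n)$.

(c) Put $W_i(b,y)=h_{k(i)\vee b}(U_i,y)$. Take inner products with respect to the probability measure $a_b\,dy$ on $\{1,\dots,K+1\}\times[0,1]$. Given $U_i$ and $U_l$, the products $A_{ir}A_{lr}$ with $r\ne i,l$ are independent. Hoeffding's inequality and a union bound give, uniformly in $i,j$,
$$d(i,j)=\max_{l\ne i,j}|\langle W_i-W_j,W_l\rangle|+o_p(1).$$

Fix $0<\zeta'<\zeta\wedge(\delta\gamma^2/4-\zeta)$. Ignoring finitely many points, divide $[0,1]$ into finitely many intervals on which every map $x\mapsto h_b(x,\cdot)$ varies by at most $\zeta'$ in supremum norm. Call two nodes *similar* if they have the same epoch and their types lie in the same interval. With probability tending to one, every node is similar to at least a fixed positive fraction of $N$. Similar nodes have $d(i,j)\le\zeta'+o_p(1)$.

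Now suppose that $k=k(i)<k(j)$. Then $W_j(k,\cdot)=W_j(k+1,\cdot)$, whereas $W_i(k,\cdot)-W_i(k+1,\cdot)=D_k(U_i,\cdot)$. Hence $\|W_i-W_j\|^2\ge\delta\gamma^2/2$. One of $|\langle W_i-W_j,W_i\rangle|$ and $|\langle W_i-W_j,W_j\rangle|$ is therefore at least $\delta\gamma^2/4$. Taking $l$ similar to the corresponding node gives $d(i,j)\ge\delta\gamma^2/4-\zeta'-o_p(1)$.

Thus, with probability tending to one, every vote involves only nodes of the correct epoch, and at least a fixed fraction of $N$. By (a), only $o_p(n)$ labels are wrong. All votes therefore have the correct outcome. ∎

**Proof of Theorem 3.4.** The bound under the null hypothesis is (E2) with $K=0$ and $\delta=1/2$.

For the alternative, write $g_{(t)}=g_{\lceil nt\rceil}$. For a bounded measurable family $f=(f_t)_{0<t\le1}$ of functions on $[0,1]$, put
$$F_sf=\int_0^1g_{(s\vee t)}f_t\,dt,\qquad e=\sup_{|f|\le1}\Big\{\|F_0f\|_1-\int_0^1\|F_sf\|_1\,ds\Big\}.$$

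**Step 1: the statistic detects $e$.** Choose $f$ whose value in this supremum is at least $e/2$. Averaging $f_t$ over each interval $((j-1)/n,j/n]$ does not change any $F_sf$. We may thus assume that $f_t$ equals a single function $f_j$ on that interval. Take $v_j=f_j(U_j)$. By Lemma A.2 and the independence of the types,
$$\mathbb E\big|\|\mathsf Av\|_O-\|F_0f\|_1\big|+\mathbb E\Big|\|\mathsf Av\|_N-\int_0^1\|F_sf\|_1ds\Big|\le c\epsilon .$$
Hence $\hat S\ge e/2-c\lambda\epsilon$ with probability at least $1-1/\lambda$. It remains to prove that $\mathcal V_\delta\le Ce$.

**Step 2: an initial interval.** Let $J_0=[0,1/8]$, $\bar g=8\int_{J_0}g_{(t)}dt$ and $E_t=g_{(t)}-\bar g$. For an interval $J$, define
$$\mathcal N(J)=\sup_{|\phi|\le1}\int_J\|E_t\phi\|_1\,dt=\sup_{|f|\le1}\Big\|\int_JE_tf_t\,dt\Big\|_1 .$$
The two expressions agree because each $E_t$ is symmetric.

Given $|f|\le1$ supported on $J=[a,b]$, with $b\ge1/8$, put
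$$\tilde f_t=f_t-8\cdot1_{J_0}(t)\int_Jf_u\,du.$$
Then $\int_0^1\tilde f_t\,dt=0$ and $\int_{J_0}E_t\,dt=0$. Consequently,
$$F_s\tilde f=\int_0^1E_{s\vee t}\tilde f_t\,dt,\qquad F_0\tilde f=\int_JE_tf_t\,dt,\qquad F_s\tilde f=0\quad(s\ge b).$$

Take $J=J_0$, so that $|\tilde f|\le2$. Split the integral defining $F_s\tilde f$ at $t=s$. Each part contributes at most $2|J_0|\mathcal N(J_0)$ to $\int_{J_0}\|F_s\tilde f\|_1ds$. The definition of $e$ therefore gives $\mathcal N(J_0)\le2e+\mathcal N(J_0)/2$, that is, $\mathcal N(J_0)\le4e$.

**Step 3: moving forward in time.** Let $a\ge1/8$ and $|J|=(1-a)/8$. Then $|\tilde f|\le1$ everywhere, and $|\tilde f|\le8|J|$ on $J_0$. For $s\le a$, we have $F_s\tilde f-F_0\tilde f=\int_0^s(E_s-E_t)\tilde f_t\,dt$, so
$$\int_0^a\|F_s\tilde f-F_0\tilde f\|_1\,ds\le9|J|\,\mathcal N([0,a]).$$
For $s\in J$, we have $F_s\tilde f=\int_s^b(E_t-E_s)f_t\,dt$, so $\int_J\|F_s\tilde f\|_1ds\le2|J|\mathcal N(J)$. Using the definition of $e$ and taking the supremum over $f$, we obtain
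$$(1-a)\mathcal N(J)\le e+9|J|\,\mathcal N([0,a])+2|J|\,\mathcal N(J).$$
As long as $1-a\ge\delta$, this implies
$$\mathcal N([0,b])\le\mathcal N([0,a])+\mathcal N(J)\le3\mathcal N([0,a])+2e/\delta.$$
Each such step multiplies $1-a$ by $7/8$. After at most $c\log(1/\delta)$ steps, we conclude that $\mathcal V_\delta\le\mathcal N([0,1-\delta])\le Ce$. ∎

**Proof of Theorem 3.5.** (a) We use Example 2.3, where $\kappa_1=q^2$. The counts $X$ and $Y$ are independent, and the law of the observation given $(X,Y)$ does not depend on the parameters.

Let $b>0$ be a small numerical constant and put $d=\lceil bn/\sqrt{m\wedge n}\rceil$. Compare $(\eta,q)=(\lfloor n/2\rfloor,1/2)$ with
$$\eta'=\eta+d,\qquad q'=\begin{cases}\eta/(2\eta'),&m\le n,\\ 1/2,&m>n.\end{cases}$$
For small $b$ and large $n$, both models have the stated spacing and jump size. By Pinsker's inequality,
$$\mathrm{TV}(X,X')\le c\sqrt m\,|q-q'|\le c(b+n^{-1/2}).$$

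The means of $Y$ and $Y'$ agree when $m\le n$, and differ by at most $b\sqrt n+1$ otherwise. Their variances are of order $n$, with ratio $1+O(d/n)$. By the Berry–Esseen theorem, their Kolmogorov distance is at most $c(b+n^{-1/2})$.

The successive quotients of the ratio $\mathbb P(Y=y)/\mathbb P(Y'=y)$ are proportional to $(\eta-y)/(\eta'-y)$, which decreases in $y$. The set on which the ratio exceeds one is therefore an interval, and $\mathrm{TV}(Y,Y')$ is at most twice the Kolmogorov distance.

For small $b$ and large $n$, the two observation laws are thus within $1/3$ in total variation. Under one of them, any estimator errs by at least $d/2$ with probability at least $1/3$.

(b) Under the null hypothesis, let $g_j\equiv1/2$. Under the alternative, let $h_2\equiv1/2$ and $h_1(x,y)=1/2+\kappa_1\sigma(x)\sigma(y)$, where $\sigma=\pm1$ on the two halves of $[0,1]$. By (3), $\mathcal V_{1/4}\ge\kappa_1\lfloor n/4\rfloor/n\ge\kappa_1/8$.

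With all arrival times observed, the second moment of the likelihood ratio is $\mathbb E\prod(1+\alpha\xi_i\xi_j)$. The product runs over the pairs governed by $h_1$, the $\xi_i$ are independent uniform signs, and
$$\alpha=\frac{\rho^2\kappa_1^2}{(\rho/2)(1-\rho/2)}\le\frac1{4T}.$$
Every monomial in the signs has nonnegative mean, so extending the product to all pairs can only increase the expectation. The second moment is therefore at most
$$\mathbb E\exp\Big\{\frac\alpha2\Big(\sum_{i=1}^T\xi_i\Big)^2\Big\}\le(1-\alpha T)^{-1/2}\le\sqrt{4/3}.$$
The total variation distance is at most $\frac12(\sqrt{4/3}-1)^{1/2}<1/5$. ∎

### A.3. Lemmas

**Lemma A.1.** *For weights $w',w''$, a number $b>0$ and $y\in\mathbb R^N$,*
$$\min_{v'\in b\mathcal B(w')}\|y-\mathsf Av'\|_{w''}=\max_{z\in\mathcal B(w'')}\big\{\langle z,y\rangle-b\|\mathsf Az\|_{w'}\big\}.$$
*If $y=\mathsf Av$ with $v\in\mathcal B(w)$, then $\langle z,y\rangle\le\|\mathsf Az\|_w$.*

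*Proof.* The left side is $\min_{v'}\max_z\langle z,y-\mathsf Av'\rangle$, over compact convex sets. Exchange the minimum and maximum by the minimax theorem, and use the symmetry $\langle z,\mathsf Av'\rangle=\langle v',\mathsf Az\rangle$. The same symmetry gives the last claim. ∎

**Lemma A.2.** *Let $v_j=f_j(U_j)$ for deterministic functions $|f_j|\le1$. For every node $i$, with the convention that $i\vee j=j$ when $i\in O$,*
$$\mathbb E\Big[\Big((\mathsf Av)_i-\frac1n\sum_{j\in N}(g_{i\vee j}f_j)(U_i)\Big)^2\Big]\le2\epsilon^2 .$$

*Proof.* Given $U_i$, the variables $A_{ij}f_j(U_j)$ with $j\ne i$ are independent. Their means are $\rho(g_{i\vee j}f_j)(U_i)$ and their second moments are at most $\rho$. The conditional variance is thus at most $1/(\rho n)$. The missing term $j=i$ causes a bias of at most $1/n$. ∎

**Lemma A.3.** *For each node $j$, let $b_j$ be a Borel kernel bounded by one and let $\pi_j\ge0$, with $\sum_j\pi_j\le2$. Put $G_v=\sum_j\pi_jv_jb_j(\cdot,U_j)$. For every nonempty deterministic set $I$ of nodes and $p\in\{1,2\}$,*
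$$\mathbb E\sup_{\sum_j\pi_jv_j^2\le2}\Big|\frac1{|I|}\sum_{i\in I}|G_v(U_i)|^p-\int_0^1|G_v|^p\Big|\le\frac c{\sqrt{|I|}} .$$

*Proof.* The class of functions depends on the sample, so we enlarge it before symmetrizing. Let $U'$ be an independent copy of $U$. Let $\mathcal G$ consist of the functions
$$\sum_j\pi_j\{v_jb_j(\cdot,U_j)+v_j'b_j(\cdot,U_j')\},\qquad\sum_j\pi_j(v_j^2+v_j'^2)\le2 .$$
These are bounded by $3$ and include every $G_v$. By Jensen's inequality, the required expectation is at most
$$\mathbb E\sup_{G\in\mathcal G}\Big|\frac1{|I|}\sum_{i\in I}\big(|G(U_i)|^p-|G(U_i')|^p\big)\Big| .$$
Exchanging $U_i$ and $U_i'$ leaves $\mathcal G$ unchanged. We may therefore multiply the summands by independent uniform signs $\sigma_i$.

The contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) states that $\mathbb E\sup_t|\sum_i\sigma_i\psi(t_i)|\le2L\,\mathbb E\sup_t|\sum_i\sigma_it_i|$ for $t$ ranging over a bounded set, whenever $\psi$ is $L$-Lipschitz and $\psi(0)=0$. Applied conditionally on $(U,U')$, it bounds our expectation by
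$$c\,\mathbb E\sup_{G\in\mathcal G}\Big|\frac1{|I|}\sum_{i\in I}\sigma_iG(U_i)\Big|.$$
Each average $|I|^{-1}\sum_i\sigma_ib_j(U_i,U_j)$ has second moment at most $1/|I|$, and the same holds with $U_j'$ in place of $U_j$. By the Cauchy–Schwarz inequality in $j$, the last expectation is at most $3/\sqrt{|I|}$. ∎

**Lemma A.4.** *Consider the change-point model with $\lambda\epsilon\le1$. If $p=2$, assume also that $\rho n\ge\log T$. Put*
$$Q_l(v)=\frac1{|I_l|}\sum_{i\in I_l}|(\mathsf Av)_i|^p\qquad(0\le l\le K+1).$$
*Let $\mathcal B_k$ consist of the vectors in $\mathcal B$ supported on epochs $k$ and later. There is $e_0=C\lambda\epsilon$ such that the following statements hold together with probability at least $1-1/\lambda$.*

- *(E1) $Q_l(v)\le C$ for all $l$ and all $v\in\mathcal B$.*
- *(E2) $|Q_l(v)-Q_0(v)|\le e_0$ for all $l\le k$ and $v\in\mathcal B_k$.*
- *(E3) For each $k\le K$, there is $v^k\in[-1,1]^N$, supported on $I_k\cup I_{k+1}$, such that $Q_0(v^k)\ge(\delta\kappa_k/2)^p-e_0$ and $Q_l(v^k)\le e_0$ for all $l>k$.*
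- *(E4) If $p=1$, then $|Q_{k+1}(v)-Q_0(v)|\le\kappa_k+e_0$ for all $k\le K$ and $v\in\mathcal B_k$.*
- *(E5) If $p=1$, then for all $k\le K+1$, $v\in\mathcal B_k$ and $f\in[-1,1]^O$,*
$$\|\mathsf Av-H_kf\|_O\le\frac1{|I_k|}\sum_{i\in I_k}|(\mathsf Av-\mathsf Bf)_i|+e_0 .$$

*Proof.* We introduce at most $c/\delta$ nonnegative error variables, each with mean at most $C\epsilon$. By Markov's inequality for their sum, all of them are at most $C\lambda\epsilon$ with the required probability. Since $\lambda\epsilon\le1$, their squares then satisfy a bound of the same form.

*Edge noise.* Put $G^l_v=\frac1n\sum_{j\in N}v_jh_{l\vee k(j)}(\cdot,U_j)$. Let $\Xi=A-\mathbb E[A\mid U]$, with the $O\times O$ block set to zero. For $i\in I_l$,
$$|(\mathsf Av)_i-G_v^l(U_i)|\le\frac1{\rho n}\Big|\sum_{j\in N}\Xi_{ij}v_j\Big|+\frac{|v_i|}n1\{i\in N\}.$$
For $v\in\mathcal B$, the last term is at most $n^{-1/2}\le\epsilon$. Let $X_l$ be the supremum over $\mathcal B$ of the normalized $\ell^p(I_l)$ norm of the first term.

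For $p=1$, the quantity $\rho n|I_l|X_l$ is the maximum of $\sum_{i\in I_l,\,j\in N}\sigma_i\Xi_{ij}v_j$ over $2^{n+|I_l|}$ choices of signs. Given $U$, each such sum consists of independent centered terms, one for each unordered pair. The terms are bounded by $2$ and have total variance at most $2\rho n|I_l|$. Bernstein's inequality and a union bound give $\mathbb EX_l\le c(\epsilon_l+\epsilon_l^2)$, where
$$\epsilon_l^2=\frac{n+|I_l|}{\rho n|I_l|}\le\frac{2\epsilon^2}\delta .$$

For $p=2$, we have $X_l=\|\Xi_{I_l\times N}\|_{\rm op}/(\rho\sqrt{n|I_l|})$. Consider a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, centered, bounded by one and of variance at most $\rho$. Its expected norm is at most $c(\sqrt{\rho d}+\sqrt{\log d})$ (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13). Apply this conditionally on $U$, with $d=n$ for $l\ge1$ and $d=T$ for $l=0$.

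In both cases, $\mathbb EX_l\le C\epsilon$.

*(E1) and (E2).* The noise bounds and Lemma A.3 give
$$\sup_{v\in\mathcal B}\Big|Q_l(v)-\int|G_v^l|^p\Big|\le C\lambda\epsilon\qquad\text{for every }l. \tag{13}$$
Since $|G_v^l|\le1$, this proves (E1). Since $G_v^l=G_v^0$ for $l\le k$ and $v\in\mathcal B_k$, it also proves (E2).

*(E3).* Choose $|f|\le1$ with $\|D_kf\|_1\ge\kappa_k/2$, and set $v^k=v^{k,f}$. The average $m^{-1}\sum_{i\in O}|D_kf(U_i)|^p$ has mean at least $(\kappa_k/2)^p$ and variance at most $1/m$. Together with (1), this proves (E3).

*(E4).* For $v\in\mathcal B_k$, we have $G_v^0-G_v^{k+1}=\frac1n\sum_{j\in I_k}v_jD_k(\cdot,U_j)$. The $L^1$ norm of this function is at most
$$\sup_{|\phi|\le1}\frac1{|I_k|}\sum_{j\in I_k}|D_k\phi(U_j)|\le\kappa_k+\sup_{|\phi|\le1}\Big|\frac1{|I_k|}\sum_{j\in I_k}|D_k\phi(U_j)|-\|D_k\phi\|_1\Big| .$$
By symmetrization and contraction, the last supremum has mean at most
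$$4\,\mathbb E\Big\|\frac1{|I_k|}\sum_{j\in I_k}\sigma_jD_k(U_j,\cdot)\Big\|_1\le\frac4{\sqrt{|I_k|}}\le C\epsilon.$$
Now (E4) follows from (13).

*(E5).* For $v\in\mathcal B_k$ and $|f|\le1$, put $G=G_v^k-\frac1m\sum_{j\in O}f_jh_k(\cdot,U_j)$. On $O$, the vector $\mathsf Av-H_kf$ differs from $(G(U_i))_i$ only by the edge noise bounded above, because $G_v^0=G_v^k$. On $I_k$, the vector $\mathsf Av-\mathsf Bf$ differs from $(G(U_i))_i$ by the error bounded above and by the noise of the block $I_k\times O$. The same Bernstein bound applies to that block.

Finally, apply Lemma A.3 with $\pi_j=1/n$ on $N$ and $\pi_j=1/m$ on $O$, once with $I=O$ and once with $I=I_k$. Both averages in (E5) are then within $C\lambda\epsilon$ of $\int|G|$, uniformly in $v$ and $f$. ∎
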